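\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\h}{\mathcal{H}}
\newcommand{\dens}{\mathcal{D}(\mathcal{H})}
\newcommand{\sone}{\mathcal{S}^1(\mathcal{H})}
\newcommand{\e}{\mathcal{E}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\id}{\mathcal{I}_{\mathcal{H}}}
\newcommand{\q}{\mathbf{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cyl}{\mathit{Cyl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{An elementary proof of the extension theorem\\ for quantum Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking of quantum Markov chains rests on a theorem of Feng, Yu and
Ying: the super-operators attached to finite paths extend to a super-operator
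valued measure on infinite paths, uniquely up to equality of traces. Their
proof uses vector measure theory, and the standard alternative combines
Kolmogorov's extension theorem with polarisation. We give a short proof that
quotes no theorem of measure theory. The probability of an event is defined as
the infimum of the weights of its covers by finite paths. As an infimum, it is
concave in the initial quantum state. As one minus the probability of the
complement, it is also convex. It is therefore affine, and so comes from a
super-operator. The proof applies to every countable set of classical states
and to Hilbert spaces of any dimension.
\end{abstract}

\section{Introduction}

A quantum program or cryptographic protocol typically has a classical control
flow acting on quantum data. To model check such systems, Feng, Yu and
Ying~\cite{FYY} introduced quantum Markov chains in which the states are
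classical and each transition carries a super-operator. A temporal formula
describes a set of infinite paths of the chain, whereas the chain assigns
super-operators only to finite paths. The main theorem of their paper
\cite[Theorem~3.2]{FYY} bridges the two by extending this assignment to a
super-operator valued measure. It underlies the semantics of their logic QCTL,
and the model has since been studied for linear-time and $\omega$-regular
properties~\cite{LF,FHTY}.

For a classical chain one can write the extension down: cover the event by
cylinder sets, add up their probabilities, and take the infimum over all covers.
A set of super-operators, however, need not have an infimum. One can still take
the infimum separately for each initial quantum state $\rho$, which leaves the
following question.

\begin{quote}
The best covers of an event may vary with $\rho$. Why should the resulting
numbers depend linearly on $\rho$, as they must if they are to come from a
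single super-operator?
\end{quote}

The answer is that an infimum of linear functions is concave. The probabilities
of an event and of its complement are thus two concave functions of $\rho$ with
sum $1$, and so both are affine.

This observation is the quantum part of our proof. The classical part consists
of two short lemmas, which exploit the fact that finite paths form a tree. We
prove both, so that no extension theorem, scalar or vector valued, is assumed.
Uniqueness follows from the same comparison of an event with its complement.
Our subject is the extension theorem only; the algorithms of~\cite{FYY} are not
reconsidered.

\subsection{Related work}

The proof in~\cite{FYY} forms a quotient Banach space of Hermitian-preserving
maps, establishes countable additivity on cylinder sets, and constructs a
dominating scalar measure. It then applies the Carath\'eodory--Hahn--Kluvanek
theorem~\cite{DU}, and recovers positivity from the scalar Carath\'eodory
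theorem. As written, it uses finite dimension and finite branching, although the
model allows countably many states (see Example~\ref{ex:branch}). We need
neither restriction.

The closest earlier work, and the shortest route to the theorem that we know of
in the literature, is the extension theorem for positive operator valued
measures proved by Tumulka~\cite{Tum}; see also~\cite{Ber,Jor}, and
\cite[Proposition~2.2]{Tian} for a recent version on trees. That argument has
four steps. Kolmogorov's theorem gives a measure for each vector, polarisation
gives a complex measure for each pair of vectors, the uniqueness theorem for
complex measures gives sesquilinearity, and the Riesz lemma gives an operator.
Here the first step is proved directly, and the other three are replaced by the
concavity argument and the routine Lemma~\ref{lem:affine}. Tumulka's theorem
also covers continuous outcomes and uncountable index sets, which we do not
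treat. Path measures indexed by density operators are standard in the theory of
quantum trajectories~\cite{MK,BFPP}, and their linearity in the state is well
known. It can be deduced without polarisation from the classical existence and
uniqueness theorems. Our argument uses neither theorem.

The scalar ingredients below are classical, and we claim no novelty for them.
Covers and the measurability test $P(A)+P(A^c)=1$ go back to Lebesgue. The use
of submodularity with this test follows the treatments of Neveu~\cite{Nev} and
Ash~\cite{Ash}; on a tree, their preliminary extension to an algebra and to its
increasing limits can be skipped. The descent along a path in
Lemma~\ref{lem:covers}(3) is the idea behind Ionescu Tulcea's
theorem~\cite{IT}. Badger~\cite{Bad} gives a recent account of scalar
constructions made directly from covers, including the uniqueness argument that
we use. Finally, the principle that an upper envelope which agrees with its
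conjugate lower envelope is linear is familiar from imprecise
probability~\cite{Wal}. Our contribution is to apply this principle to the
initial quantum state, so that one formula yields countable additivity,
linearity, positivity and uniqueness.

\section{Super-operators and their measures}

Let $\h\neq\{0\}$ be a complex Hilbert space and $\dens$ its set of density
operators. A \emph{super-operator} is a completely positive linear map $\e$ on
the trace-class operators of $\h$ (on all operators, if $\dim\h<\infty$).
Complete positivity means that $[\e(X_{ij})]$ is positive for every positive
finite block matrix $[X_{ij}]$. The identity and zero super-operators are $\id$
and $0_\h$. Following~\cite{FYY}, we write $\sone$ for the set of
super-operators with $\tr\e(\rho)\leq 1$ for all $\rho\in\dens$, and
\[
\e\eqsim\f \quad\text{if}\quad \tr\e(\rho)=\tr\f(\rho)\ \text{ for all }\rho\in\dens .
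\]
Series of super-operators are summed pointwise in trace norm. The trace norm of
a positive operator is its trace, so $\sum_i\e_i$ converges exactly when
$\sum_i\tr\e_i(\rho)<\infty$ for all $\rho\in\dens$.

\begin{definition}[\cite{FYY}]\label{def:svm}
A \emph{super-operator valued measure} (SVM) on a measurable space
$(\Omega,\Sigma)$ is a map $\Delta:\Sigma\to\sone$ such that
$\Delta(\Omega)\eqsim\id$ and $\Delta(\bigcup_iA_i)\eqsim\sum_i\Delta(A_i)$
whenever $A_1,A_2,\ldots\in\Sigma$ are pairwise disjoint.
\end{definition}

Both conditions concern only traces. Thus a map $\Delta:\Sigma\to\sone$ is an
SVM if and only if $A\mapsto\tr\Delta(A)(\rho)$ is a probability measure for
every $\rho\in\dens$.

We need one standard fact about super-operators. Recall that a function is
\emph{affine} if it preserves convex combinations.

\begin{lemma}\label{lem:affine}
For every affine $f:\dens\to[0,1]$ there is $\e\in\sone$ with
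$\tr\e(\rho)=f(\rho)$ for all $\rho\in\dens$.
\end{lemma}

\begin{proof}
Put $\ell(c\rho)=cf(\rho)$ for $c\geq0$ and $\rho\in\dens$. As $f$ is affine,
$\ell$ is additive on positive operators. It therefore extends to a linear
functional, first to Hermitian operators by $\ell(X-Y)=\ell(X)-\ell(Y)$, and
then by $\ell(X+iY)=\ell(X)+i\ell(Y)$. Fix $\tau\in\dens$ and let
$\e(X)=\ell(X)\tau$, so that $\tr\e(\rho)=f(\rho)\leq1$. If $[X_{ij}]$ is
positive, then for all scalars $c_i$,
\[
\sum_{i,j}\bar c_ic_j\,\ell(X_{ij})=\ell\Big(\sum_{i,j}\bar c_ic_jX_{ij}\Big)\geq0 .
\]
Hence $[\e(X_{ij})]=[\ell(X_{ij})]\otimes\tau$ is positive.
\end{proof}

\section{The path measure of a quantum Markov chain}

We omit the labelling of states by atomic propositions, which plays no part in
the theorem.

\begin{definition}[\cite{FYY}]\label{def:qmc}
A \emph{quantum Markov chain} over $\h$ consists of a countable set $S$ and a
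map $\q:S\times S\to\sone$ with $\sum_{t\in S}\q(r,t)\eqsim\id$ for every
$r\in S$.
\end{definition}

Fix $s\in S$. A \emph{path} is an infinite sequence $s_0s_1\ldots$ of states with
$s_0=s$ and $\q(s_i,s_{i+1})\neq0_\h$ for all $i$. Let $\Omega$ be the set of
paths, and $W$ the countable set of their nonempty finite prefixes, called
\emph{finite paths}. For $w=s_0\ldots s_n\in W$, put
\[
\q(w)=\q(s_{n-1},s_n)\cdots\q(s_0,s_1),\qquad
\Cyl(w)=\{\pi\in\Omega: w\text{ is a prefix of }\pi\},
\]
where the empty product is $\id$. Let $\Sigma$ be the $\sigma$-algebra generated
by the cylinders $\Cyl(w)$. The map to be extended is
\begin{equation}\label{eq:cyl}
Q_s(\emptyset)=0_\h,\qquad Q_s(\Cyl(w))=\q(w).
\end{equation}
If several finite paths have the same cylinder, any one of them may be chosen
in~\eqref{eq:cyl}. Lemma~\ref{lem:measure} will show that the possible values
are $\eqsim$-equivalent.

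A set $U\subseteq W$ \emph{covers} $A\subseteq\Omega$ if every path in $A$ has a
prefix in $U$. For $\rho\in\dens$, define
\begin{equation}\label{eq:P}
p_\rho(w)=\tr\q(w)(\rho),\qquad
p_\rho(U)=\sum_{w\in U}p_\rho(w),\qquad
P_\rho(A)=\inf_{U\text{ covers }A}p_\rho(U).
\end{equation}
We call $p_\rho(U)$ the \emph{weight} of $U$. Since $\{s\}$ covers every set,
$0\leq P_\rho(A)\leq1$.

The following is the theorem of Feng, Yu and Ying, together with a formula for
the extension.

\begin{theorem}\label{thm:main}
For every quantum Markov chain $(S,\q)$ and every $s\in S$, the map $Q_s$
in~\eqref{eq:cyl} extends to an SVM on $(\Omega,\Sigma)$. The extension is
unique up to $\eqsim$, and satisfies
\begin{equation}\label{eq:formula}
\tr Q_s(A)(\rho)=P_\rho(A)\qquad\text{for all }A\in\Sigma,\ \rho\in\dens .
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:proof}. We first illustrate the formula
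and the scope of the statement.

\begin{example}[A quantum loop]
Let $S=\{s,t\}$, $\q(s,s)=\e$, $\q(s,t)=\f$, $\q(t,s)=0_\h$ and $\q(t,t)=\id$,
where $\e\neq0_\h$ and $\e+\f\eqsim\id$. Non-termination is the event
$A=\{sss\ldots\}$. A set covers $A$ exactly when it contains some $s\ldots s$,
so $\tr Q_s(A)(\rho)=\inf_n\tr\e^n(\rho)$.
\end{example}

\begin{example}[Infinite branching]\label{ex:branch}
Let $S=\{s,t_1,t_2,\ldots\}$, with $\q(s,t_k)=2^{-k}\id$, $\q(t_k,t_k)=\id$, and
all other entries zero. Then $\Cyl(s)$ is a disjoint union of infinitely many
nonempty cylinders, and $\Cyl(s)\setminus\Cyl(st_1)$ is not a finite union of
cylinders. The argument in~\cite{FYY} relies on neither of these things
happening. The proof below needs no change for such chains.
\end{example}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Covers for a fixed initial state}

In this subsection we fix $\rho\in\dens$ and drop it from the notation. Every
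state has a nonzero outgoing transition. So if $w\in W$ ends in $r$, its
one-step extensions in $W$, or \emph{children}, are exactly the words $wt$ with
$\q(r,t)\neq0_\h$. Applying $\sum_t\q(r,t)\eqsim\id$ to the positive operator
$\q(w)(\rho)$, we get
\begin{equation}\label{eq:flow}
p(w)=\sum_{v\text{ child of }w}p(v),\qquad\text{with } p(s)=1 .
\end{equation}

\begin{lemma}\label{lem:covers}
For all subsets $A,B,A_1,A_2,\ldots$ of $\Omega$:
\begin{enumerate}
\item[(1)] $P(\emptyset)=0$, $P$ is monotone, and $P(\bigcup_iA_i)\leq\sum_iP(A_i)$;
\item[(2)] $P(A\cup B)+P(A\cap B)\leq P(A)+P(B)$;
\item[(3)] $P(A)+P(A^c)\geq P(\Omega)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first two claims are immediate. For the third, take the union of covers
of the $A_i$ with weights at most $P(A_i)+\varepsilon2^{-i}$, and let
$\varepsilon\to0$.

(2) Let $U$ cover $A$ and $V$ cover $B$. The set $F$ of words in $U\cup V$ with
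no proper prefix in $U\cup V$ covers $A\cup B$. A path in $A\cap B$ has prefixes
$u\in U$ and $v\in V$, and either $u=v$ or the longer of the two is not in $F$.
So $(U\cap V)\cup((U\cup V)\setminus F)$ covers $A\cap B$. The total weight of
these two covers is at most $p(U\cup V)+p(U\cap V)=p(U)+p(V)$.

(3) By (1), it suffices to show that a set $U\subseteq W$ with $p(U)<1$ does not
cover $\Omega$. Let $U_w$ consist of the words in $U$ that have $w$ as a prefix,
and call $w$ \emph{deficient} if $p(U_w)<p(w)$. The word $s$ is deficient. A
deficient word $w$ is not in $U$, since otherwise $w\in U_w$. Hence $p(U_w)$ is
the sum of $p(U_v)$ over the children $v$ of $w$, and by~\eqref{eq:flow} some
child is deficient. Repeating this step gives a path with no prefix in $U$.
\end{proof}

\begin{lemma}\label{lem:measure}
The restriction of $P$ to $\Sigma$ is a probability measure, and
$P(\Cyl(w))=p(w)$ for every $w\in W$.
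\end{lemma}

\begin{proof}
Call $A\subseteq\Omega$ \emph{tight} if $P(A)+P(A^c)=1$. Complements of tight
sets are tight. In each step below, Lemma~\ref{lem:covers}(3) forces upper
bounds to be equalities.

\emph{Cylinders.} By~\eqref{eq:flow}, the finite paths of the same length as $w$
have total weight $1$. Those other than $w$ cover $\Cyl(w)^c$. Thus
$P(\Cyl(w))\leq p(w)$ and $P(\Cyl(w)^c)\leq1-p(w)$. So $\Cyl(w)$ is tight and
$P(\Cyl(w))=p(w)$.

\emph{Finite unions.} Let $A$ and $B$ be tight. Adding the inequalities of
Lemma~\ref{lem:covers}(2) for $A,B$ and for $A^c,B^c$ gives
\[
\big[P(A\cup B)+P((A\cup B)^c)\big]+\big[P(A\cap B)+P((A\cap B)^c)\big]\leq2 .
\]
Each bracket is at least $1$. So $A\cup B$ is tight, and both inequalities that
we added are equalities. Hence the tight sets form an algebra on which $P$ is
finitely additive.

\emph{Countable unions.} Let $A$ be the union of pairwise disjoint tight sets
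$A_1,A_2,\ldots$ By Lemma~\ref{lem:covers}(1) and the previous step, for every
$n$,
\[
P(A)\leq\sum_iP(A_i),\qquad
P(A^c)\leq P\big((A_1\cup\dots\cup A_n)^c\big)=1-\sum_{i\leq n}P(A_i).
\]
Letting $n\to\infty$ shows that $A$ is tight and $P(A)=\sum_iP(A_i)$.

The tight sets thus form a $\sigma$-algebra that contains the cylinders, and $P$
is a probability measure on it.
\end{proof}

\subsection{Varying the initial state}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Existence.} Let $A\in\Sigma$, and let $\rho=a\rho_1+(1-a)\rho_2$ with
$\rho_1,\rho_2\in\dens$ and $0<a<1$. Every cover $U$ of $A$ has weight
$p_\rho(U)=a\,p_{\rho_1}(U)+(1-a)\,p_{\rho_2}(U)$, so
\begin{equation}\label{eq:concave}
P_\rho(A)\geq a\,P_{\rho_1}(A)+(1-a)\,P_{\rho_2}(A).
\end{equation}
The same holds for $A^c$. By Lemma~\ref{lem:measure}, the sum of these two
inequalities reads $1\geq1$. Hence~\eqref{eq:concave} is an equality; that is,
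$\rho\mapsto P_\rho(A)$ is affine.

Lemma~\ref{lem:affine} now provides $Q_s(A)\in\sone$
satisfying~\eqref{eq:formula}. If $A$ is empty or a cylinder, we keep instead
the value prescribed in~\eqref{eq:cyl}, which satisfies~\eqref{eq:formula} by
Lemma~\ref{lem:measure}. Since each $P_\rho$ is a probability measure on
$\Sigma$, the map $Q_s$ is an SVM.

\emph{Uniqueness.} Let $\Delta$ be any SVM extending~\eqref{eq:cyl}, and fix
$\rho\in\dens$. The probability measure $\nu(A)=\tr\Delta(A)(\rho)$ satisfies
$\nu(\Cyl(w))=P_\rho(\Cyl(w))=p_\rho(w)$ for all $w\in W$. So
$\nu(A)\leq p_\rho(U)$ whenever $U$ covers $A\in\Sigma$, which gives
$\nu(A)\leq P_\rho(A)$. The same holds for $A^c$, and the sum of the two
inequalities reads $1\leq1$. Thus $\nu(A)=P_\rho(A)$. As $\rho$ was arbitrary,
$\Delta(A)\eqsim Q_s(A)$.
\end{proof}

\section{Conclusion and future work}

Up to $\eqsim$, the path measure of a quantum Markov chain is given by the
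covering formula~\eqref{eq:P}. Only two properties of the weights $p_\rho(w)\geq0$
were needed to show this: they obey the conservation law~\eqref{eq:flow}, and
they are affine in $\rho$. In particular, the proof applies unchanged when the
super-operator on a transition depends on the whole preceding finite path, as it
does under a history-dependent scheduler. Since the argument needs little beyond
infima and sums of nonnegative numbers, a natural next step is to use it in a
machine-checked development of the semantics of QCTL.

\end{document}
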